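# WRAPPER INFERENCE FOR INJECTIVE MARK-UP ENCODINGS WITH SMOOTHED DATA

Claude

*Autonomous unpublished manuscript*

*Existing guarantees for unsupervised wrapper inference restrict the tags that a site may use as delimiters. We study the weakest possible requirement: different data instances yield different pages. Lists, optionals and disjunctions are allowed, and the shapes of the instances may follow any distribution. In exchange, we make an assumption on the data. Values have binary features that are independent given the shape, and the frequency of each feature in each attribute has been randomly perturbed by a constant amount. For any fixed nesting level, one feature per value then suffices to infer a finite-state wrapper from unlabelled pages in quasi-polynomial time. Logarithmically many features give polynomial time. With high probability, the inferred wrapper never mislabels a value and rejects only a small fraction of the pages. One feature also gives polynomial time for types of fixed height whose structural choices are independent, with probabilities bounded away from 0 and 1.*

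## INTRODUCTION

A data-intensive website prints nested records through a template. A wrapper reverses this process by assigning each value on a page to its attribute. The basic question of unsupervised wrapper inference is which templates can be reversed when only the pages are given.

Crescenzi and Mecca (2004) gave a polynomial algorithm for prefix mark-up languages, whose delimiters announce every list and optional. Crescenzi and Merialdo (2008) observed that real pages often reuse tags in ways this class forbids. They enlarged the class by annotating tags with their context, for those encodings on which their annotation procedure succeeds. They left disjunction to future work.

The natural end of this line of research is the class of *injective* encodings, since outside it even the owner of the template cannot always recover the instance. This class is difficult. All delimiters may look alike, and the attribute of a value may depend on the parity of tags scattered over the whole page. In fact, the mark-up alone does not determine the wrapper.

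We show that a little statistical information in the *values* removes these obstacles. Take one binary feature, such as whether a value has even length, and suppose its frequency in each attribute is randomly perturbed. One bit says almost nothing about which of many attributes a value belongs to. Nevertheless, injectivity forces the surrounding bits and delimiters to determine that attribute with high probability. A learner trained to predict a hidden bit from its surroundings must therefore output the frequency of the right attribute, and this number can serve as the attribute's name.

Assume constant perturbation, and features that are independent given the shape of the instance. We prove two results.

- **Arbitrary shapes (Theorem 1).** Every injective encoding of fixed nesting level, disjunctions included, can be inferred under every distribution of shapes fixed before the perturbation. The time is quasi-polynomial with one feature, and polynomial with logarithmically many. No Markov assumption is made: list lengths, optionals and alternatives may be correlated in any way.
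- **Independent choices (Theorem 2).** For types of fixed height, with independent choices whose probabilities are bounded away from 0 and 1, one feature gives polynomial time.

The output is an automaton that reads only the mark-up. Unlike the algorithms cited above, ours need random pages, and many of them.

We first define encodings and wrappers, and explain why an assumption on the data is needed. We then present two techniques, decoding and prediction, and the algorithms built on them. Related work and conclusions follow. All proofs are in Appendix A.

## BACKGROUND: TYPES, ENCODINGS, AND WRAPPERS

### Types and Encodings

We extend the types of Crescenzi and Merialdo (2008) with disjunction:

$$T ::= U \;\mid\; [C_1,\dots,C_j] \;\mid\; \langle T\rangle \;\mid\; (T_1\vee T_2),\qquad C ::= T \;\mid\; T?$$

These are the basic type, tuples, nonempty lists and disjunctions. Every tuple has a component that is not optional. The leaves of the type tree are its *attributes*. Its *nesting level* $\ell$ is the largest number of lists on a branch. The *shape* of an instance is what remains when its values are erased.

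A *mark-up encoding* gives each node a start string and an end string over a schema alphabet, and prints them around every instance of the node. These strings are arbitrary, except that those of attributes are nonempty. Values are nonempty strings over a disjoint alphabet. A page therefore splits uniquely as

$$d_0\,v_1\,d_1\cdots v_m\,d_m,$$

with values $v_t$ and schema strings $d_t$. We call each $d_t$ a *delimiter* and treat it as one letter. The encoding is *injective* if distinct instances give distinct pages.

### Wrappers

**Definition 1 (Wrapper).** *A wrapper $W$ is a directed graph whose edges are labelled by delimiters. Its vertices are a source $\vdash$, a sink $\dashv$, and attributes. A path from $\vdash$ to $\dashv$ is called complete. We require that every vertex lies on a complete path, that no edge joins $\vdash$ to $\dashv$, and that distinct complete paths have distinct delimiter sequences.*

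A wrapper is thus an unambiguous automaton, which need not be deterministic in either direction. The complete path $q_0={\vdash},q_1,\dots,q_m,q_{m+1}={\dashv}$ reading $d_0,\dots,d_m$ assigns $v_t$ to $q_t$. It can be found by dynamic programming. Extending paths to complete ones gives the property we use throughout:

> **(U)** A path of $W$ is determined by its two end vertices and its delimiter sequence.

Let $n$ bound both the number of vertices and the number of edges. Let the *multiplicity* $\mu$ bound the number of edges from one given vertex to another, or to itself.

**Lemma 1.** *An injective encoding of a type with $s$ nodes has a wrapper with the same attributes whose complete paths correspond bijectively to the shapes. It has $n=O(s^3)$ and $\mu\le\ell+1$. If every list element has a value outside its inner lists, then $\mu\le2$ at any nesting level.*

From now on we work with arbitrary wrappers.

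## INJECTIVE ENCODINGS: OPPORTUNITIES AND LIMITATIONS

**Definition 2 (Recovery).** *A graph $\varepsilon$-recovers $W$ if, up to renaming attributes, it is a subgraph of $W$ and contains the path of a random page with probability at least $1-\varepsilon$.*

On every page of the site, such a graph either rejects or returns exactly the right path. If every edge of $W$ is used with probability greater than $\varepsilon$, the graph is all of $W$.

### Two Obstacles

The first obstacle is a lack of information.

**Proposition 1.** *There are two injective, well-formed encodings without disjunction that generate the same pages, but group the values of every three-value page into attributes differently.*

If all attributes have the same value distribution, no learner can tell these two sites apart. The second obstacle is computational. It adapts a construction of Kearns et al. (1994).

**Proposition 2.** *For every nonzero $s\in\{0,1\}^u$ there is an injective encoding of a list-free type with $O(u^2)$ nodes, with fixed value distributions, that has the following property. A noisy parity example $(x,\langle s,x\rangle\oplus\text{noise})$ can be turned into a page without knowing $s$, and the attribute of the last value of that page is $U_{\langle s,x\rangle}$.*

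Telling $U_0$ from $U_1$ is therefore as hard as learning parity with noise.

### Smoothed Sites

Both examples use attributes with identical statistics. Smoothed analysis (Spielman and Teng 2004) is designed to exclude such coincidences. Fix a map that gives each value $r\ge1$ binary features, and let $y_{t,j}$ be feature $j$ of $v_t$.

**Definition 3 (Smoothed Site).** *For $0<\sigma\le1$, a $\sigma$-smoothed site is generated as follows.*

1. *An adversary chooses a wrapper $W$ and a distribution on its complete paths. For each attribute $q$ and feature $j$, it also chooses a density on $[0,1]$ bounded by $1/\sigma$.*
2. *Frequencies $\theta_{q,j}$ are drawn once, independently, from these densities.*
3. *Pages are drawn independently. Each follows a random path from the chosen distribution. Given the path and $\theta$, its bits $y_{t,j}$ are independent, with means $\theta_{q_t,j}$.*

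For example, each frequency may be uniform on an interval of length $\sigma$ chosen by the adversary. Nothing else is assumed about the values. The learner knows the feature map and the numerical bounds in the theorems, but none of the adversary's choices.

## NAMING THE ATTRIBUTES

Call $a_q=\theta_{q,1}$ the *name* of $q$. For a failure probability $\delta$, put

$$\gamma=\frac{\sigma\delta}{4n^2}.$$

Two given names are within $\gamma$ with probability at most $2\gamma/\sigma$. Hence

$$\Pr[\text{all names are at least }\gamma\text{ apart}]\ge1-\delta/4. \tag{1}$$

Our goal is to compute $a_{q_t}$ to within $\gamma/4$ from the page and the position $t$.

### The Decoding Technique

We first show that a small piece of $W$ certifies the attribute at position $t$. Fix an integer $k\ge 1$.

**Definition 4 (Candidate).** *A candidate at position $t$ is a path $\rho_i,\dots,\rho_j$ reading $d_i,\dots,d_{j-1}$, where $0\le i<t<j\le m+1$. Within this range it has $\vdash$ at position $0$, $\dashv$ at position $m+1$, and attributes elsewhere. Its centre is $\rho_t$. Its two arms are read outwards from positions $t-1$ and $t+1$. Each arm stops as soon as it contains $k$ distinct attributes, in which case it is full. Otherwise it stops at the end of the page.*

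A candidate has at most $2k+1$ distinct attributes, although lists can make it very long. The *true* candidate follows the page's own path. A candidate is *wrong* if $\rho_t\ne q_t$. By (U), there are at most $(nm)^2$ candidates at $t$.

Define the *codeword* of $q$ by setting $c_{q,j}=1$ if $\theta_{q,j}$ exceeds the median of its distribution, and $c_{q,j}=0$ otherwise. On a full arm, take the $k$ positions $i$ at which an attribute first appears. At each, compare $y_{i,j}$ with $c_{\rho_i,j}$ for all $j$. The *score* of the arm is the number of agreements minus the number of disagreements. A candidate *passes* if each of its full arms scores at least $\sigma kr/4$. This test does not inspect $v_t$.

**Lemma 2 (Decoding).** *Fix a complete path and a position, and let $\beta=\exp(-\sigma^2kr/96)$. Over the frequencies and the bits, the true candidate fails with probability at most $2\beta$. Each wrong candidate passes with probability at most $\beta$.*

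The lemma holds for each path separately. This is why the distribution of shapes can be arbitrary.

### The Prediction Technique

The learner knows neither $W$ nor the codewords, so it tries all small pieces at once. Let $F$ bound the number of distinct edges on a path of $W$ with at most $2k+1$ distinct attributes. We may take $F=\mu(2k+3)^2$, or $F=D(2k+3)$ if all out-degrees are at most $D$. Fix also an integer $h\ge1$.

**Definition 5 (Probe).** *A probe $x$ consists of:*

- *at most $F$ edges, labelled by delimiters of the site, on the vertices $\{1,\dots,2k+1,\vdash,\dashv\}$;*
- *a centre among the numbered vertices, and an $r$-bit codeword for each numbered vertex;*
- *a guess $g_x\in\{0,1/h,\dots,1\}$.*

*The probe is awake at a position if its graph has a candidate there that has the given centre, traverses every edge, and passes under the given codewords.*

Most probes have nothing to do with $W$, and many are awake together. We combine them by the method of specialists (Freund, Schapire, Singer, and Warmuth 1997). Every probe starts with weight $w_x=1$. In each round, we predict the weighted mean $f$ of the guesses of the awake probes, or $0$ if none is awake. We then read the hidden bit $y=y_{t,1}$ and update each awake probe by

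$$w_x\leftarrow w_x\exp\!\Big(\tfrac12(f-y)^2-\tfrac12(g_x-y)^2\Big). \tag{2}$$

**Lemma 3 (Specialists).** *Let $M$ be the number of probes. For every probe $x$, the sum of $(f-y)^2-(g_x-y)^2$ over the rounds in which $x$ is awake is at most $2\ln M$.*

## THE INFERENCE ALGORITHMS

### Arbitrary Shapes

Algorithm INFER has three steps.

1. **Train.** Run $R$ rounds of (2), each at a uniformly random position of a fresh page. Keep the predictor $f$ held at the start of a uniformly random round.
2. **Name.** Draw $P$ further pages and evaluate $f$ at all their positions. Link two positions when their predictions differ by less than $\gamma/2$. Make each connected component an attribute.
3. **Collect.** Output the edges traversed by these $P$ labelled pages.

Comparing delimiters, computing a feature and performing an arithmetic operation each count as one step. Throughout, $0<\varepsilon,\delta<1$.

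**Theorem 1 (Arbitrary Shapes).** *Consider any $\sigma$-smoothed site whose pages have at most $N$ values. Let*

$$\Lambda=\frac{nN}{\varepsilon\delta\sigma},\qquad k=\left\lceil\frac{C\ln\Lambda}{\sigma^2r}\right\rceil,$$

*where $C$ is a sufficiently large absolute constant. With suitable $h,R,P$, algorithm INFER $\varepsilon$-recovers $W$ with probability at least $1-\delta$ over the frequencies, the pages and its own choices. Its cost is as follows.*

| Known bound | Pages | Time |
|---|---|---|
| Multiplicity $\mu$ | $\Lambda^{O(k)}\,2^{O(\mu k^2)}$ | $\Lambda^{O(k+\sigma^{-2})}\,(2\mu k)^{O(\mu k^2)}$ |
| Out-degree $D$ | $\Lambda^{O(1)}\,2^{O(Dk)}$ | $\Lambda^{O(\sigma^{-2})}\,(2Dk)^{O(Dk)}$ |

Substituting the bounds of Lemma 1 gives the following.

**Corollary 1.** *Fix $\sigma$. Consider the injective encodings of any fixed nesting level, or those in which every list element has a value outside its inner lists. On every $\sigma$-smoothed site with such an encoding, INFER takes:*

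1. *time $\Lambda^{O(\log\Lambda\,\log\log\Lambda)}$ with one feature;*
2. *polynomial time with $c\ln\Lambda$ features, for any fixed $c>0$;*
3. *polynomially many pages and time $\Lambda^{O(\log\log\Lambda)}$ with one feature, if the wrapper has bounded out-degree.*

In case 2 the constant $c$ may be so small that there are far fewer feature vectors than attributes.

### Independent Choices

**Definition 6 (Bounded Source).** *Let $B\ge2$ be an integer. A distribution on complete paths is $B$-bounded if it is a Markov chain on $W$, with edge probabilities $p(e)$, such that:*

1. *the chain started at any attribute visits that attribute at most $B$ times in expectation;*
2. *at every vertex, the outgoing edges satisfy $\sum_e\sqrt{p(e)}\le B$.*

For such sources we replace probes by a table. The *$J$-context* of a position consists of the delimiters, bits and page ends within distance $J$, with the position's own bit hidden.

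Contexts of logarithmic radius can be tabulated in polynomial time. However, such a context may lie inside a list and show too few attributes to be decoded. Its prediction may then be an average of several names. Algorithm TABLE detects this by comparing two radii.

1. **Tabulate.** For $J=K$ and $J=2K$, let $f_J$ be the mean hidden bit in each $J$-context, over all positions of $R$ pages. Unseen contexts get the value $0$.
2. **Filter.** Call a position *unstable* if $|f_K-f_{2K}|\ge\gamma/8$ there. A $K$-context is *untrusted* if more than a fraction $\tau$ of its sampled occurrences are unstable, and *trusted* otherwise.
3. **Collect.** On $P$ further pages, group the trusted positions by $f_K$ as in INFER. Output the edges whose two ends are trusted. Page ends count as trusted.

**Theorem 2 (One Feature in Polynomial Time).** *Consider a $\sigma$-smoothed site with one feature and a $B$-bounded source, of any multiplicity. With suitable $K,\tau,R,P$, algorithm TABLE $\varepsilon$-recovers $W$ with probability at least $1-\delta$. Its number of pages and its expected time are*

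$$\big(nB/(\varepsilon\delta\sigma)\big)^{O(\sigma^{-2}B\log B)}.$$

**Corollary 2.** *Fix $\sigma$, $\eta>0$ and a height $\kappa$. Suppose instances of a type of height at most $\kappa$ are generated by independent choices, with probabilities that depend only on the node. Suppose each optional is present, and each list stops after each element, with probability at least $\eta$. Then the wrapper of every injective encoding of the type can be $\varepsilon$-recovered from one $\sigma$-smoothed feature in expected polynomial time.*

## RELATED WORK

Grumbach and Mecca (1999) posed the problem of recovering a nested schema from encoded instances. The closest guarantees to ours are those of Crescenzi and Mecca (2004) and Crescenzi and Merialdo (2008). They need only a small rich sample and make no statistical assumption, but they constrain the delimiters and exclude disjunction. Arasu and Garcia-Molina (2003) distinguish tokens by occurrence counts and context, under assumptions on the template. Bex et al. (2010) learn deterministic expressions in which each symbol occurs boundedly often. Finite-state wrappers were learned from labelled examples by Hsu and Dung (1998).

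Combining a worst-case graph with random state labels is an established idea. Freund, Kearns, et al. (1997) use it to learn deterministic automata from random walks. Clark and Thollard (2004) learn probabilistic deterministic automata with distinguishable states. Cheng (2026) learns deterministic automata with random transitions from uniform labelled words. Theorem 1 allows nondeterministic graphs and an arbitrary distribution on paths.

The closest technique is that of Sharan et al. (2017) for hidden Markov models with random emissions. They show that walks which do not meet emit different sequences, and Lemma 2 follows this idea. They require well-conditioned transitions, few short cycles, and degrees that are small relative to the output alphabet. Here (U) keeps the number of competing paths polynomial at every length, so one weak bit suffices. Bhaskara et al. (2019) give smoothed polynomial guarantees for overcomplete hidden Markov models, and Liu et al. (2022) study identifiability from masked prediction. All three works assume a Markov hidden process, which Theorem 1 does not.

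Several of our tools are standard. Lemma 1 is a form of the position automaton (Glushkov 1961). Lemma 3 is the specialists bound, reproved for completeness. The colouring argument in Lemma 2 follows Janson (2004). Perturbations of constant size were used in learning by Kalai, Samorodnitsky, and Teng (2009).

## CONCLUSIONS AND FUTURE WORK

With smoothed, conditionally independent features and a fixed nesting level, the existence of a wrapper is enough to infer it in quasi-polynomial time, whatever the delimiters and the distribution of shapes.

The exponents are large, and we claim no practical efficiency. We recover the labelled automaton, not a bracketed type expression. We do not know whether one feature gives polynomial time for arbitrary shapes, or whether the dependence on $1/\sigma$ can be made polynomial. Correlations between the values of a page are also left open.

## APPENDIX A. PROOFS: ENCODINGS, DECODING, AND CORRECTNESS

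### Proof of Lemma 1

Give every node $\alpha$ an entry vertex $\alpha^-$, which prints its start string, and an exit vertex $\alpha^+$, which prints its end string. Add arcs as follows.

- An attribute has $\alpha^-\to\alpha\to\alpha^+$.
- A tuple connects its children in series.
- A disjunction connects its children in parallel.
- An optional passes through its child, and also has an arc $\alpha^-\to\alpha^+$.
- A list passes through its child, and also has an arc from the child's exit to the child's entry.

By induction, walks from the entry of the root to its exit correspond bijectively to shapes. Cut these walks at the attribute vertices. The pieces, labelled by what they print, are the edges of $W$. Two shapes with the same delimiter sequence would give the same page when filled with the same values. Injectivity therefore makes $W$ a wrapper.

Only an optional can be crossed without meeting an attribute. So a piece from attribute $p$ to attribute $q$ climbs from $p$, turns at one node, and descends to $q$, skipping optionals on the way. It is determined by $p$, $q$ and the turning node. That node is either a list above both attributes, or a tuple that is their lowest common ancestor. Initial and final pieces are determined by their one attribute. Hence $n=O(s^3)$ and $\mu\le\ell+1$.

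Suppose two lists are turning nodes for the same pair. An element of the outer list can then enter and leave the inner list without meeting any attribute outside it. The last hypothesis excludes this, which gives $\mu\le2$. ∎

### Proofs of Propositions 1 and 2

For Proposition 1, let $b$ be `<BR/>`. Encode $[\langle[U]\rangle,U]$ with every start and end string equal to $b$, except that the root ends with $b^3$. Every delimiter of every page is then $b^4$, and every number $m\ge2$ of values occurs. The mirror image encodes $[U,\langle[U]\rangle]$ and generates the same pages. Both encodings are injective, since $m$ determines the shape. For $m=3$ they group the positions as $\{1,2\},\{3\}$ and as $\{1\},\{2,3\}$. ∎

For Proposition 2, print a bit of $x$ as a value surrounded by one of two tags. Divide $1,\dots,u$ into consecutive blocks, each containing one position where $s$ is $1$. For a single block, let $T_b$ be the tuple that prints $b$ at that position and has a disjunction of the two tags at every other position. For several blocks, split them into two halves and set

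$$T_b=[T'_0,T''_b]\vee[T'_1,T''_{1-b}].$$

Each block is copied $O(u)$ times. The page type is $[T_0,U_0]\vee[T_1,U_1]$, with $U_0$ and $U_1$ printed alike. Every $x$ has exactly one shape, and that shape ends in $U_{\langle s,x\rangle}$. Let $U_b$ have the value $b\oplus\text{noise}$, and let all other values be fair bits. Given an example, print $x$ with fair values and append the noisy label as the last value. ∎

### Proof of Lemma 2

The codeword bits are independent and fair.

*The true candidate.* Let $\theta$ be one frequency, with median $\bar\theta$ and codeword bit $c$, and let $y$ be a bit of mean $\theta$. The density bound gives $\Pr[|\theta-\bar\theta|\le z]\le2z/\sigma$. Therefore

$$\mathbb E[(2c-1)(2y-1)]=2\,\mathbb E|\theta-\bar\theta|\ge\sigma/2 .$$

On a full true arm, the $kr$ comparisons involve distinct frequencies and distinct bits, so they are independent. By Hoeffding's inequality, the score falls below $\sigma kr/4$ with probability at most $\exp(-\sigma^2kr/32)\le\beta$. There are at most two full arms.

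*A wrong candidate.* Say that an arm *meets* the true path if $\rho_i=q_i$ at one of its positions. If both arms met it, (U) applied between the two meeting points would give $\rho_t=q_t$. So some arm does not meet it. That arm is full, because an arm that reaches a page end meets the true path there.

Let $I$ be the $k$ scored positions of this arm. Draw an arc $i\to i'$ within $I$ whenever $q_i=\rho_{i'}$. There are no loops, and out-degrees are at most one because the $\rho_{i'}$ are distinct. Every subgraph therefore has a vertex of degree at most two. So $I$ has a proper colouring with classes $I_1,I_2,I_3$.

Within one class $I_l$, the sets $\{\rho_i\}$ and $\{q_i\}$ are disjoint. Its codeword bits are thus independent fair bits, jointly independent of its observed bits. Its contribution $S_l$ to the score is consequently a sum of $r|I_l|$ independent fair signs. Hölder's inequality gives

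$$\mathbb E\,e^{\lambda(S_1+S_2+S_3)}\le\prod_{l=1}^3\big(\mathbb E\,e^{3\lambda S_l}\big)^{1/3}\le e^{3\lambda^2kr/2}.$$

Markov's inequality with $\lambda=\sigma/12$ bounds the probability of a score of at least $\sigma kr/4$ by $\beta$. ∎

### Proof of Lemma 3

For $y\in\{0,1\}$, the function $g\mapsto\exp(-(g-y)^2/2)$ is concave on $[0,1]$. By Jensen's inequality, update (2) does not increase the total weight of the awake probes. Every weight therefore stays at most $M$. Take logarithms. ∎

### Proof of Theorem 1

Discard all features beyond the first $\lceil C\sigma^{-2}\ln\Lambda\rceil$. This leaves $k$ unchanged, and ensures both $\beta\le\Lambda^{-C/96}$ and $2^{kr}=\Lambda^{O(\sigma^{-2})}$.

**Genuine probes.** Consider the pairs $(H,q)$ in which $H$ is the edge set of a path of $W$ with at most $2k+1$ distinct attributes, and $q$ is one of those attributes. For each pair, fix one numbering of the attributes. Form the probe with graph $H$, centre $q$, the true codewords, and a guess within $1/h$ of $a_q$. Call these probes *genuine*, and let $G$ be their number.

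Choosing the vertices, the edges among them and the centre gives, for the first row of the theorem,

$$G\le n^{O(k)}2^F.$$

For the second row, all of $H$ is reachable from the first vertex of the path. A breadth-first search describes $H$ by one subset of outgoing edges for each of at most $2k+3$ vertices. Hence $G\le n^22^F$.

Every passing candidate of $W$ wakes the genuine probe with its edge set and centre. Conversely, every awake genuine probe arises in this way.

**Prediction error.** In a training round write $a=a_{q_t}$. Condition on $\theta$, the earlier rounds, the current path, the position $t$, and the bits at all other positions. This fixes $f$ and the set of awake probes, while $y$ still has mean $a$. The conditional mean of $(f-y)^2-(g_x-y)^2$ is therefore $(f-a)^2-(g_x-a)^2$.

Sum Lemma 3 over the genuine probes, take expectations and divide by $R$. For the retained predictor, at a random position of a fresh page, we get

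$$\mathbb E\sum_{x\text{ genuine, awake}}(f-a)^2\;\le\;\mathbb E\sum_{x\text{ genuine, awake}}(g_x-a)^2+\frac{2G\ln M}{R}.$$

The path and the position are independent of $\theta$, so Lemma 2 applies. It gives three bounds:

- No genuine probe is awake with probability at most $2\beta$.
- The expected number of awake genuine probes with a wrong centre is at most $(nN)^2\beta$. Each contributes at most $1$ on the right.
- At most $(nN)^2$ genuine probes with the right centre are awake. Each contributes at most $h^{-2}$.

Consequently

$$\mathbb E(f-a)^2\le\big(2+(nN)^2\big)\beta+\frac{(nN)^2}{h^2}+\frac{2G\ln M}{R}. \tag{3}$$

Set

$$P=\Big\lceil\frac n\varepsilon\ln\frac{4n}\delta\Big\rceil,\qquad \alpha=\frac{\delta\gamma^2}{64NP}.$$

Then $1/\alpha=\Lambda^{O(1)}$. Each term of (3) is at most $\alpha/3$ for a large absolute $C$, a suitable $h=\Lambda^{O(1)}$, and any $R\ge6G\ln M/\alpha$. The algorithm computes $R$ from the upper bounds on $G$ and $M$.

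**Recovery.** By Markov's inequality, the probability that some position of the $P$ pages has $|f-a|\ge\gamma/4$ is at most $16PN\alpha/\gamma^2=\delta/4$. Suppose this does not happen, and that the names are separated as in (1). Predictions for the same attribute then differ by less than $\gamma/2$, and predictions for different attributes by more than $\gamma/2$. The output is therefore a subgraph of $W$, up to renaming.

Except with probability $n(1-\varepsilon/n)^P\le\delta/4$, the $P$ pages contain every edge that a page uses with probability at least $\varepsilon/n$. A fresh page uses one of the remaining edges with probability at most $\varepsilon$. The total failure probability is below $\delta$.

**Cost.** The site has at most $n$ delimiters, so

$$\ln M=O(F\log(nk)+kr+\log h).$$

Hence $R+P$ is at most $\Lambda^{O(1)}F$ times the bound on $G$, which gives both page bounds.

We store only weights that have been updated, so it remains to list the awake probes at a position. An awake probe reads a contiguous interval around $t$ and uses all its edges. Its delimiters are therefore among the first $F$ distinct ones to the left of $t$ and the first $F$ distinct ones to the right. This leaves

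$$(Fk)^{O(F)}\,2^{(2k+1)r}\,(h+1)$$

probes to try, and requires no advance knowledge of the delimiters.

To test one probe, run a dynamic program along each arm. Its state consists of the position, the vertex, the set of traversed edges and the score. The edge set determines which attributes have already appeared on the arm. Then check whether two successful arms together use every edge. This costs $2^{O(F)}\Lambda^{O(1)}$ steps. Multiplying by the number of probes and by the at most $R+PN$ evaluations gives both time bounds. ∎

### Proof of Theorem 2

Let $\Lambda=nB/(\varepsilon\delta\sigma)$, and put

$$k=\lceil C\sigma^{-2}\ln\Lambda\rceil,\qquad K=8kB+1,\qquad p_0=\frac{\varepsilon^2}{32n^4B^2},$$

$$P=\Big\lceil\frac{\ln(4n/\delta)}{p_0}\Big\rceil,\qquad \tau=\frac{\delta}{20nBP},\qquad \xi=\frac{\gamma\tau^2}{64}.$$

Thus $1/\xi=\Lambda^{O(1)}$, with an exponent independent of $C$.

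Delete the edges and vertices that the chain never uses. From any vertex, the expected number of attribute visits is at most $nB$. It follows that $\mathbb E m\le nB$ and $\mathbb E m^2\le2(nB)^2$. Let $\Gamma(q)\le B$ be the expected number of visits to $q$ in a page.

For fixed $\theta$, let $\nu(A)$ be the expected number of positions of a page that have property $A$. This measure has total mass at most $nB$. Let $\hat\nu$ be its empirical version on the $R$ pages.

**Step 1: Extending a subpath.** Define the reversed chain by giving an edge $e$ from $q$ to $q'$ the backward probability $\Gamma(q)p(e)/\Gamma(q')$. These probabilities sum to one over the edges entering $q'$.

The probability of a path from $\vdash$ to $q$ equals $\Gamma(q)$ times its backward probability. Hence, when occurrences of a fixed subpath are weighted by their expected counts, the continuations to the left and to the right are runs of the reversed and forward chains. Closed walks have equal probabilities in the two chains, so both satisfy condition 1 of Definition 6.

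Each of the first $k-1$ distinct attributes of a continuation is visited at most $B$ times in expectation, by the strong Markov property. The expected time to see $k$ distinct attributes or a page end is therefore at most $kB$. Markov's inequality on each side gives:

> **(E)** Given the subpath, with probability at least $3/4$ both continuations see $k$ distinct attributes or a page end within $K-1$ steps.

**Step 2: Two good events.** A *cell* is a $2K$-context together with the hidden bit. The mass of a cell is at most the sum of $B\prod_{e\in\omega}p(e)$ over the subpaths $\omega$ that can produce it. These have at most $4K$ edges. Subadditivity of the square root and condition 2 of Definition 6 give

$$\sum_{\text{cells }c}\sqrt{\nu(c)}\le n(2B)^{O(K)}.$$

Let $X_c$ count the occurrences of $c$ in a page. Then

$$X_c^2\le2\sum_t\mathbf 1[c\text{ occurs at }t]\,(m-t+1).$$

The Markov property at the right end of the context gives $\mathbb E X_c^2\le2(2K+1+nB)\nu(c)$. Summing standard deviations over the cells,

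$$\mathbb E\|\hat\nu-\nu\|_1\le n(2B)^{O(K)}\sqrt{2(2K+1+nB)/R}.$$

This is at most $\delta\xi/8$ for some $R=\Lambda^{O(\sigma^{-2}B\log B)}$.

Call a position *exceptional* if its true candidate fails, or if a wrong candidate lying within distance $2K$ passes. By (U) and Lemma 2,

$$\mathbb E_\theta\,\nu(\text{exceptional})\le nB\big(2+(2nK)^2\big)\beta\le\delta\xi/8$$

for large $C$. So with probability at least $1-\delta/4$,

$$\|\hat\nu-\nu\|_1\le\xi\qquad\text{and}\qquad\nu(\text{exceptional})\le\xi .$$

Fix frequencies and training pages that satisfy these bounds and the separation in (1). The first bound applies to every set of cells, including sets chosen from the sample.

**Step 3: Covered contexts.** Call a context *covered* if a passing candidate of $W$ lies within it. For each covered $J$-context $z$, let $b(z)$ be the name of the centre of one such candidate. At every non-exceptional position with context $z$ we have $a_{q_t}=b(z)$.

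Let $\bar f_J(z)$ be the mean of the hidden bit given $z$ under $\nu$. It is also the mean of $a_{q_t}$ given $z$. So over covered positions, both $|b-a_{q_t}|$ and $|\bar f_J-b|$ have integral at most $\xi$. Moreover,

$$\nu(z)\,|f_J(z)-\bar f_J(z)|\le|\hat\nu(z,y{=}1)-\nu(z,y{=}1)|+|\hat\nu(z)-\nu(z)|,$$

and the right side sums to at most $2\xi$. Markov's inequality now gives, for $J=K$ and $J=2K$,

$$\nu\big(J\text{-covered},\ |f_J-a_{q_t}|\ge\gamma/16\big)\le64\xi/\gamma=\tau^2. \tag{4}$$

A $K$-covered position is also $2K$-covered. Hence $\nu(K\text{-covered, unstable})\le2\tau^2$. The definition of trust then yields

$$\nu(K\text{-covered, untrusted})\le\xi+(2\tau^2+\xi)/\tau\le4\tau, \tag{5}$$

$$\nu(\text{trusted, unstable})\le\tau(nB+\xi)+\xi\le3nB\tau. \tag{6}$$

**Step 4: Trusted predictions are accurate.** Let $A$ be the set of trusted positions with $|f_K-a_{q_t}|\ge\gamma/4$. Membership in $A$ depends only on the subpath and the bits within distance $K$. Given that subpath, those bits are independent of its continuations. By (E), on at least three quarters of the mass of $A$ the true candidate lies within distance $2K$.

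Each such position is exceptional, or is counted in (4) with $J=2K$, or is unstable. By (6),

$$\tfrac34\nu(A)\le\xi+\tau^2+3nB\tau,\qquad\text{so}\qquad\nu(A)\le5nB\tau .$$

Except with probability $5nB\tau P=\delta/4$, the final $P$ pages have no position in $A$. The grouping is then exact, and the output is a subgraph of $W$.

**Step 5: Frequent edges are found.** Let $e$ be an edge that a page uses with probability at least $\varepsilon/n$. Apply (E) to the subpath $e$. For at least three quarters of its expected uses, the true candidates at its attribute ends lie within distance $K$. Such an end is trusted unless it is exceptional or is counted in (5). Each position is an end of two edge uses. The expected number of uses of $e$ with both ends trusted is therefore at least

$$\frac{3\varepsilon}{4n}-2(\xi+4\tau)\ge\frac{\varepsilon}{2n}.$$

This number of uses is at most $m+1$, and $\mathbb E(m+1)^2\le8(nB)^2$. By the Cauchy–Schwarz inequality, a page has such a use with probability at least $p_0$. All these edges are thus collected, except with probability $n(1-p_0)^P\le\delta/4$. A fresh page uses one of the other edges with probability at most $\varepsilon$.

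The four failure probabilities sum to $\delta$. The running time is polynomial in $K$ and in the total length of the $R+P$ pages, and sorting makes its dependence on that length at most quadratic. The bound on $\mathbb E m^2$ gives the stated expected time. ∎

### Proof of Corollary 2

Independent choices make the walk in the proof of Lemma 1 a Markov chain. From an attribute, the walk leaves every enclosing list at its first opportunity with probability at least $\eta^\kappa$, and then never returns. The expected number of visits is thus at most $\eta^{-\kappa}$.

An edge out of an attribute either ends the page, or has one of at most $\kappa$ turning nodes followed by a descent. An edge out of $\vdash$ is a descent from the root. At a tuple, the descent is specified by the number $j$ of optionals skipped, which has probability at most $(1-\eta)^j$. The square roots of these probabilities sum to at most $2/\eta$. At a disjunction they sum to at most $\sqrt2$. A descent meets at most $\kappa$ such nodes, counting the turning node.

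Both conditions of Definition 6 therefore hold with the constant $B=\lceil(\kappa+2)(2/\eta)^\kappa\rceil$. Apply Lemma 1 and Theorem 2. ∎
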